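# On the adaptive query complexity of learning sparse vectors from a mixture of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of $\ell$ unknown $k$-sparse unit vectors in $\mathbb R^n$ from adaptive queries. Each query is answered by the sign of its inner product with a randomly chosen vector, whose identity stays hidden. Suppose that the sum of any two of the vectors has norm at least $\Delta$. We show that all of them can be recovered with precision $\epsilon$ from $\widetilde O(\ell^2(k+\ell)\log(1/\epsilon)/\Delta)$ queries. No condition on the supports or on the magnitudes of the entries is needed, and the vectors may be arbitrarily close to each other.

For constant $\Delta$, we prove that this bound is optimal up to logarithmic factors when $k\ge2$, $\ell\ge5$, $k\ell\le n$ and $\epsilon\le c/\ell$ for an absolute constant $c>0$. We also show that, for small $\Delta$ and $\epsilon$, order $\ell^2/\Delta$ queries are necessary. Earlier algorithms for general $\ell$ use at most two stages, but they restrict the supports and ask at least order $k\ell^3/\epsilon$ queries.

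## 1 Introduction

In 1-bit compressed sensing, a sparse vector is learned from the signs of linear measurements. Gandikota, Mazumdar and Pal [8] proposed a version with $\ell$ hidden vectors, in which a uniformly random one answers each query. It models a population of linear classifiers that can only be polled anonymously.

The algorithms of [8] for general $\ell$ require every vector to have a coordinate outside the supports of the others. That paper asked whether such conditions can be avoided, and how the query complexity depends on $\ell$. Polyanskii [13], whose work is the starting point of ours, weakened the condition for approximate recovery to the requirement that no support contains another, together with bounds on the entries. Both papers need at least order $k\ell^3/\epsilon$ queries even after the supports are known.

More is known about finding the supports alone. Non-adaptive algorithms without assumptions appear in [13, 9]. Under the condition of [8], Li and Mazumdar [11] use $\widetilde O(k\ell^4)$ queries in a few stages. The adaptive Möbius transform of Erginbas et al. [7], combined with the count estimator of [8], uses $\widetilde O(k\ell^3)$ queries without assumptions. For the related model with Gaussian rather than designed queries, see the algorithms of [14, 4] and the statistical query lower bounds of [6].

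The query algorithms above share one device. They repeat a query about $\ell^2$ times to learn exactly how many vectors give each answer. Such a count carries $O(\log \ell)$ bits, whereas the family takes about $k\ell\log(1/\epsilon)$ bits to describe. Thus $k\ell^3$ is a natural barrier for this approach, however much adaptivity is allowed.

### 1.1 Our contribution and technique

We show that the correct order is $k\ell^2+\ell^3$, for small $\epsilon$ and when no two vectors are nearly opposite. This is below the barrier by a factor of order $\min(k,\ell)$. After a random projection to dimension $d=O(k\log n)$, the algorithm has three parts.

First, we build for each vector a *probe*, which measures a linear functional of that vector at the price of one count per bit (Lemma 3). Locating hyperplanes along a random one-dimensional slice is familiar from the extraction of neural networks [3, 5]. We can afford to probe only polylogarithmically many functionals per vector at each scale.

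Second, consider a subspace $U$ to which several of the vectors are almost orthogonal. We estimate their components in $U$ from $\widetilde O(\ell^2\dim U/\Delta)$ shared queries, regardless of how many vectors there are (Lemma 4). The probes supply a short random sketch of each vector, and this sketch serves as the missing label in a kernel regression. The estimator combines local averaging [12] with Gaussian integration by parts, which was applied to mixtures in [14].

Third, we arrange the current estimates in a binary tree and obtain subspaces of total dimension at most $d+\ell\lceil\log\ell\rceil$. Measuring these subspaces halves the error of every estimate (Lemma 5).

For the converse, the difficulty is that adaptivity correlates the hidden vectors. We handle it by conditioning on all vectors but one, in the spirit of dependence balance bounds for channels with feedback [10].

### 1.2 Outline

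Sec. 2 defines the problem and Sec. 3 states the results. Sec. 4 constructs the probes, and Sec. 5 completes the algorithm. The converse bounds are in Sec. 6, and Sec. 7 lists open questions. Three calculations are given in the supplementary material.

## 2 Problem statement

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The sign of zero is $+1$.

Let $\mathcal B=\{\beta^{(1)},\dots,\beta^{(\ell)}\}$ be a multiset of unit vectors in $\mathbb R^n$, $n\ge2$, each with at most $k$ non-zero entries. The response to a query $x\in\mathbb R^n$ is
$$y=\operatorname{sign}\langle x,\beta^{(J)}\rangle ,$$
where $J$ is uniform on $[\ell]$, drawn afresh for each query, and not revealed. There is no other noise. A query may depend on all earlier responses.

**Problem 1** ($\epsilon$-approximate recovery). *Find $k$-sparse vectors $\tilde\beta^{(1)},\dots,\tilde\beta^{(\ell)}$ such that, for some permutation $\pi$ and all $i\in[\ell]$,*
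$$\|\beta^{(i)}-\tilde\beta^{(\pi(i))}\|\le\epsilon. \tag{1}$$

A pair $\beta,-\beta$ answers almost every query like a fair coin. The next definition measures the distance from this obstruction.

**Definition 1.** An index $i$ is *$\Delta$-unopposed* if $\|\beta^{(i)}+\beta^{(j)}\|\ge\Delta$ for all $j\in[\ell]$. The family is $\Delta$-unopposed if every index is.

For example, every family with non-negative entries is $1$-unopposed. For $\epsilon\in(0,1/2]$ and $\Delta\in(0,1]$, set
$$L:=\log\frac{n\ell\log(1/\epsilon)}{\Delta}.$$
The notation $\widetilde O$ hides powers of $L$. An event holds *with overwhelming probability* if its probability is at least $1-2^{-CL}$, where $C$ can be made any constant by adjusting the other constants. We only take union bounds over $2^{O(L)}$ such events.

## 3 Our results

The algorithm can be run on any family, and it recovers every unopposed vector.

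**Theorem 1** (Adaptive approximate recovery algorithm). *Given $\epsilon\in(0,1/2]$ and $\Delta\in(0,1]$, there is an algorithm that makes*
$$O\!\left(\frac{\ell^2(k+\ell)}{\Delta}\,L^5\log\frac1\epsilon\right)$$
*queries and has the following guarantee. For every family $\mathcal B$, with probability $1-O(1/n)$, it outputs $\ell$ $k$-sparse vectors that satisfy (1), under one permutation, for all $\Delta$-unopposed indices. In particular, it solves Problem 1 for $\Delta$-unopposed families.*

The algorithm runs in $O(L\log(1/\epsilon))$ stages. Its computation consists of $\ell$ basis pursuit programs and $\mathrm{poly}(n,\ell,1/\Delta,\log(1/\epsilon))$ operations on real numbers.

Both terms of the bound are necessary.

**Theorem 2** (Converse bound). *There is a constant $c>0$ with the following property. Let $k\ge2$, $\ell\ge5$ and $k\ell\le n$. Suppose that an adaptive algorithm with $q$ queries solves Problem 1 with probability at least $2/3$ for every family with non-negative entries. Then*
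$$q\ge c\,\frac{k\ell^2}{\log \ell}\log\frac1\epsilon\quad\text{if }\epsilon\le c,\qquad\text{and}\qquad q\ge c\,\ell^3\log\frac1{\ell\epsilon}\quad\text{if }\epsilon\le \frac c\ell .$$

For $\epsilon\le 1/(2\ell)$ we have $\log\frac1\epsilon\le(1+\log\ell)\log\frac1{\ell\epsilon}$. Hence, for constant $\Delta$, for $\epsilon\le c/\ell$, and for $k,\ell,n$ as in Theorem 2, the adaptive query complexity is
$$\ell^2(k+\ell)\log(1/\epsilon)$$
up to powers of $L$. If $k\ge\ell$, this holds for all $\epsilon\le c$.

The dependence on $\Delta$ cannot be removed.

**Theorem 3** (Nearly opposite vectors). *Let $k\ge2$, $\ell\ge5$ and $\epsilon,\Delta\le0.01$. Solving Problem 1 with probability at least $2/3$ for all $\Delta$-unopposed families requires $\Omega(\ell^2/\Delta)$ adaptive queries.*

Taking $\epsilon=\mu/3$ in Theorem 1 and discarding entries of magnitude below $\mu/2$ gives the supports.

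**Corollary 1** (Support recovery). *If $\mathcal B$ is $\Delta$-unopposed and all its non-zero entries have magnitude at least $\mu$, then all supports can be found with probability $1-O(1/n)$ from $\widetilde O(\ell^2(k+\ell)\log(3/\mu)/\Delta)$ queries.*

| Result | Queries | Stages | Assumption |
|---|---|---|---|
| [8, Theorem 2] | $k^3\ell^6+k\ell^3/\epsilon$ | 2 | each vector has a private coordinate |
| [13, Theorem 2] | $k\ell^3(2e\max(k,\ell))^{\min(k,\ell)}+k\ell^3/\epsilon$ | 2 | no nested supports, bounded entries |
| Theorem 1 | $\ell^2(k+\ell)\log(1/\epsilon)/\Delta$ | $O(L\log\frac1\epsilon)$ | $\Delta$-unopposed |

Table 1: Upper bounds for Problem 1. Powers of $L$ are omitted, and so are powers of $\log(1/\epsilon)$ in the first two rows.

**Remark 1.** Our condition neither implies nor follows from the support conditions in Table 1. It allows equal and nested supports, while those conditions allow nearly opposite vectors with different supports.

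## 4 Measuring one vector at a time

In Sec. 4.1 we reduce the dimension. In Sec. 4.2 we show that, near a suitable point, a count reveals the answer of one particular vector. In Sec. 4.3 we turn this into probes.

### 4.1 Removing sparsity

We use two standard results.

**Proposition 1** ([1, Lemma 5.1]). *Let $G$ be a matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries, and let $V$ be a fixed subspace of dimension $s$. Except with probability $2^{O(s)-\Omega(D)}$, all $f\in V$ satisfy*
$$0.9\|f\|\le\|Gf\|\le1.1\|f\|. \tag{2}$$

**Proposition 2** (Basis pursuit, [2, Theorem 1.2]). *Suppose $\Phi$ satisfies (2) on all $2k$-sparse vectors, $\beta$ is $k$-sparse, and $\|\Phi\beta-b\|\le\eta$. Then any minimizer of $\|\beta'\|_1$ subject to $\|\Phi\beta'-b\|\le\eta$ is within $O(\eta)$ of $\beta$.*

By Proposition 1 and a union bound, a Gaussian matrix $\Phi$ with $d=O(k\log n)$ rows satisfies (2) on all $2k$-sparse vectors with probability $1-O(1/n)$. Fix such a matrix and put $u_i:=\Phi\beta^{(i)}/\|\Phi\beta^{(i)}\|$. Asking $\Phi^{\mathsf T}x$ simulates the query $x\in\mathbb R^d$ to the family $u_1,\dots,u_\ell$.

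Set $\delta:=\Delta/2$, and call $i$ *good* if $\|u_i+u_j\|\ge\delta$ for all $j$. For unit vectors $\beta,\beta'$ and $a,b>0$,
$$\|a\beta+b\beta'\|^2=(a-b)^2+ab\|\beta+\beta'\|^2 .$$
With (2), this gives $\|u_i+u_j\|\ge\frac{0.9}{1.1}\|\beta^{(i)}+\beta^{(j)}\|$. So every $\Delta$-unopposed index is good.

The *count* at $x\in\mathbb R^d$ is
$$N(x):=|\{j:\langle x,u_j\rangle\ge0\}| .$$
By Hoeffding's inequality, $O(\ell^2L)$ repetitions of $x$ determine $N(x)$ with overwhelming probability. We therefore treat counts as exact.

### 4.2 Counts near a random circle

Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$. We call $x(\theta)=g\cos\theta+h\sin\theta$ a *random circle*. Write
$$\langle x(\theta),u_j\rangle=R_j\sin(\theta-\theta_j),\qquad R_j>0 .$$
We say that $u_j$ *rises* at $\theta_j$ and *falls* at $\theta_j+\pi$.

The circle is *$\Lambda$-regular* if:

- $\|g\|,\|h\|\le\Lambda$, and $R_j\ge1/\Lambda$ for all $j$;
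- for all $\theta$ and all linearly independent $u_i,u_j$, the projection of $x(\theta)$ onto $\operatorname{span}(u_i,u_j)$ has norm at least $1/\Lambda$.

**Lemma 1.** *(a) For a suitable $\Lambda=2^{O(L)}$, a random circle is $\Lambda$-regular with overwhelming probability.*

*(b) If $i$ is good, $j\in[\ell]$ and $0<s\le1$, then $u_j$ falls within angle $s$ of $\theta_i$ with probability $O(s/\delta)$.*

The proof is in Sec. A.1. Let $M_i$ be the number of indices $j$ with $u_j=u_i$, and let $P_i$ be the number with $\langle x(\theta_i),u_j\rangle>0$. The following lemma is the reason that no separation between the vectors is needed.

**Lemma 2.** *Suppose the circle is $\Lambda$-regular, $i$ is good, and $P_i<H\le P_i+M_i$. If $\|x-x(\theta_i)\|\le\delta/(2\Lambda)$, then*
$$\langle x,u_i\rangle\ge0\iff N(x)\ge H .$$

*Proof.* Put $x_0=x(\theta_i)$ and consider $u_j\ne u_i$. Since $i$ is good, $u_j\neq-u_i$. Write $u_j=u_i\cos\chi+w\sin\chi$, where $w\perp u_i$ is a unit vector and $\sin\chi>0$. As $x_0\perp u_i$, regularity gives $|\langle x_0,w\rangle|\ge1/\Lambda$. Hence $\langle x,w\rangle$, $\langle x_0,w\rangle$ and $\langle x_0,u_j\rangle$ are non-zero and have the same sign. We claim that
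$$\begin{aligned}\langle x_0,u_j\rangle>0\text{ and }\langle x,u_i\rangle\ge0&\ \Longrightarrow\ \langle x,u_j\rangle>0,\\ \langle x_0,u_j\rangle<0\text{ and }\langle x,u_i\rangle<0&\ \Longrightarrow\ \langle x,u_j\rangle<0.\end{aligned}$$
If $\cos\chi\ge0$, this follows from the decomposition of $u_j$. If $\cos\chi<0$, then $\delta^2\le2(1+\cos\chi)\le2\sin^2\chi$. In that case $|\langle x_0,u_j\rangle|\ge\delta/(\sqrt2\Lambda)>\|x-x_0\|$, so the sign does not change between $x_0$ and $x$.

By the claim, $N(x)\ge P_i+M_i$ when $\langle x,u_i\rangle\ge0$, and $N(x)\le P_i$ otherwise. $\square$

### 4.3 Constructing probes

**Lemma 3** (Probes). *Let $0<\xi<1$. Using $O(\ell L(1/\Delta+L+\log(1/\xi)))$ counts, one can construct $\ell$ procedures, called probes, such that the following holds with overwhelming probability after renumbering the hidden vectors.*

*For every good $i$ there are a positive multiple $v_i$ of $u_i$ with $1\le\|v_i\|\le2$ and a number $\zeta_i$ with $|\zeta_i|\le\xi$. Given a unit vector $a$ and $t\in\mathbb R$, probe $i$ decides with at most one count whether $\langle a,v_i\rangle+\zeta_i\ge t$.*

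*Proof.* We use $O(L)$ independent random circles and assume that all are $\Lambda$-regular, with $\Lambda\ge1$. Each is cut into equal arcs fixed in advance. Almost surely no vector rises or falls at an endpoint. Call an arc *clean* if no vector falls in it.

*Scanning an arc.* Take counts at the endpoints $\theta_-<\theta_+$. For each integer $H$ with $N(x(\theta_-))<H\le N(x(\theta_+))$, bisect the arc $O(L+\log(1/\xi))$ times, keeping a count below $H$ on the left and a count at least $H$ on the right. Store the *record* $(\hat\theta,H)$, where $\hat\theta$ is the final right endpoint.

The count increases only where a vector rises, so each circle yields at most $\ell$ records. Suppose $i$ is good and $\theta_i$ lies in a clean arc. On this arc the count is non-decreasing, and at $\theta_i$ it jumps from $P_i$ to $P_i+M_i$. Thus every copy of $u_i$ receives its own record, with $P_i<H\le P_i+M_i$ and $|\hat\theta-\theta_i|\le\xi2^{-CL}$. Here $C$ is as large a constant as we wish.

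*Using such a record.* Let $w=x'(\hat\theta)$ be the tangent vector, and put $p_i=u_i/\langle w,u_i\rangle$. We have $\|w\|\le2\Lambda$ and $\langle w,u_i\rangle=R_i\cos(\hat\theta-\theta_i)\ge1/(2\Lambda)$. So $p_i$ is a positive multiple of $u_i$ with norm between $1/(2\Lambda)$ and $2\Lambda$. For a unit vector $a$ and $|t|\le6\Lambda$, take
$$x=x(\hat\theta)+\tau(a-tw),\qquad \tau:=\delta/(52\Lambda^3).$$
This point is within $\delta/(2\Lambda)$ of $x(\theta_i)$, and
$$\langle x,p_i\rangle=\tau\big(\langle a,p_i\rangle+\zeta-t\big),\qquad \zeta:=\tan(\hat\theta-\theta_i)/\tau .$$
By Lemma 2, the count $N(x)$ tells whether $\langle a,p_i\rangle+\zeta\ge t$. By increasing $C$, we can make $|\zeta|\le\xi2^{-C'L}$ for any constant $C'$. Binary search therefore finds $\langle a,p_i\rangle$ to any prescribed precision $2^{-O(L)}$ with $O(L)$ counts.

*Obtaining one record for each good index.* Designate one circle, with vectors $g_0,h_0$, as the main circle. Cut it into arcs of length $s_0=2^{-O(L)}$. By Lemma 1(b), we can choose $s_0$ so that, with overwhelming probability, every good vector rises in a clean arc. There are too many arcs to scan, so we use the other circles to choose among them.

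Cut each other circle into $O(\ell/\delta)$ arcs and scan them all. By Lemma 1(b), a given good vector rises in a clean arc of a given circle with probability at least $1/2$. Hence, with overwhelming probability, every good vector has a valid record on some circle.

For each of the $O(\ell L)$ records, run the binary searches for $\langle g_0,p_i\rangle$ and $\langle h_0,p_i\rangle$. If the record is valid, this pair has norm at least $1/(2\Lambda^2)$, and its direction determines the rising angle of $u_i$ on the main circle. We thus obtain $O(\ell L)$ candidate angles that approximate the rising angle of every good vector within $s_0$.

Now scan, once each, the arcs of the main circle within $s_0$ of a candidate. This produces at most $\ell$ records, including a separate valid one for each good index. Add arbitrary records to reach $\ell$.

*Normalizing.* Measure the image of $p_i$ under a fresh Gaussian matrix with $O(L)$ rows. By Proposition 1, $O(L^2)$ counts estimate $\|p_i\|$ with relative error $0.2$. Dividing the estimate by $1.2$ gives $\nu_i\in[\|p_i\|/2,\|p_i\|]$. Set $v_i=p_i/\nu_i$ and $\zeta_i=\zeta/\nu_i$. For $|t|\le3$, probe $i$ uses the comparison above with threshold $\nu_it$. For $|t|>3$, the answer is known without a count.

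Adding up the counts gives the stated bound. $\square$

For an index $j$ that is not good, put $v_j=u_j$. Replacing each $u_j$ by $v_j$ does not affect the responses. The algorithm treats all probes alike and stops each search after a fixed number of steps. If a probe that is not good leads to an undefined operation, an arbitrary value is used.

## 5 Measuring many vectors at once

Throughout this section we assume that the probes satisfy Lemma 3, and we set
$$\gamma:=\frac1{2\sqrt{\lceil\log\ell\rceil+2}},\qquad\text{so that }1/\gamma=O(\sqrt L).$$
The scale $\eta\in(0,2]$ is assumed to satisfy $\xi\le\eta2^{-CL}$ for a large constant $C$.

### 5.1 Measuring a subspace

**Lemma 4** (Batch estimator). *Let $I\subseteq[\ell]$, and let $\Pi$ be the orthogonal projection onto a given subspace $U\subseteq\mathbb R^d$ of dimension $m\ge1$. One can compute estimates of $\Pi v_i$ for all $i\in I$ using $O(|I|L^2)$ counts and $O(m\ell^2L^{7/2}/\Delta)$ further queries. With overwhelming probability, the error is at most $\gamma\eta$ for every good $i\in I$ with $\|\Pi v_i\|\le\eta$.*

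*Proof.* Choose a small constant $c_1>0$ and then a large constant $C_1$. Set
$$\sigma=c_1\gamma\delta,\qquad\omega=C_1\sqrt L,\qquad\lambda=\sigma/\omega .$$

*Sketches.* Draw a fresh matrix $G$ as in Proposition 1, with $D=O(L)$ rows, acting on $\mathbb R^d\oplus U$. For all $j\in[\ell]$ define
$$r_j=\Pi v_j/\eta,\qquad f_j=(v_j,r_j),\qquad z_j=Gf_j .$$
With overwhelming probability, (2) holds on the span of every pair $f_i,f_j$, and all rows of $G$ have norm at most $2^{O(L)}$. Fix such a $G$.

Let $i\in I$ be good, with $\|r_i\|\le1$. Then $1\le\|f_i\|\le\sqrt5$, so $0.9\le\|z_i\|\le2.5$. Each coordinate of $z_i$ lies in $[-3,3]$ and equals $\langle a,v_i\rangle$ for a known vector $a$ of norm at most $2^{O(L)}/\eta$. Binary search with probe $i$, using $O(L)$ counts per coordinate, gives $\hat z_i$ with $\|\hat z_i-z_i\|\le\lambda$.

*Shared queries.* For each query, draw independent standard Gaussian vectors $g\in\mathbb R^D$ and $h\in U$. Ask the vector $x$ that represents the linear functional
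$$v\mapsto\langle g,G(v,\Pi v/\eta)\rangle+\lambda\langle h,\Pi v/\eta\rangle .$$
The response is $y=\operatorname{sign}(\langle g,z_J\rangle+\lambda\langle h,r_J\rangle)$. These queries do not depend on $i$. Only the weights given to the responses do.

*Weights.* For our fixed $i$, put $w=\hat z_i/\|\hat z_i\|$ and $s=\langle g,w\rangle$. Let $\varphi$ be the standard Gaussian density, and define
$$\psi(s)=\cos(s/\lambda)\,e^{-s^2/(2\sigma^2)},\qquad A=-\frac{\ell}{2}\,\frac{\psi'(s)}{\varphi(s)}\,y,\qquad B=\frac{\ell}{2\lambda}\,\frac{\psi(s)}{\varphi(s)}\,y\,h .$$
For $j\in[\ell]$, let $\alpha_j=\langle z_j,w\rangle$ and $\rho_j^2=\|z_j-\alpha_jw\|^2+\lambda^2\|r_j\|^2$. Since $z_j\ne0$, these do not both vanish. A Gaussian computation, given in Sec. A.2, shows that
$$\mathbf E A=\sum_j\kappa_j\alpha_j,\qquad \mathbf E B=\sum_j\kappa_jr_j, \tag{3}$$
where
$$\kappa_j=\frac{\sigma}{\sqrt{\sigma^2\alpha_j^2+\rho_j^2}}\exp\!\left(-\frac{\omega^2}{2}\cdot\frac{\rho_j^2}{\sigma^2\alpha_j^2+\rho_j^2}\right)>0 .$$
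It also shows that $A$ and each coordinate of $B$, in an orthonormal basis of $U$, have second moment $O(\ell^2\omega^2/\sigma)$.

Estimate these $m+1$ means within $c_1\gamma/\sqrt m$, each by the median of $O(L)$ sample averages. By the inequalities of Chebyshev and Hoeffding, this takes
$$O\!\left(\frac{m\ell^2\omega^2L}{\sigma\gamma^2}\right)=O\!\left(\frac{m\ell^2L^{7/2}}{\Delta}\right)$$
queries. With overwhelming probability, the estimates $\hat A$ and $\hat B$ have error at most $c_1\gamma$. By a union bound, the same queries serve all $i\in I$.

*Far indices.* Call $j$ *far* if $\rho_j>\sigma|\alpha_j|$, and *near* otherwise. For a far index, using $\lambda\|r_j\|\le\rho_j$, we get
$$\kappa_j|\alpha_j|\le e^{-\omega^2/4},\qquad\kappa_j\|r_j\|\le\omega e^{-\omega^2/4}.$$
For large $C_1$, the far indices together contribute at most $c_1\gamma$ to each sum in (3).

*Near indices.* The accuracy of $\hat z_i$ gives
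$$\big|\alpha_i-\|\hat z_i\|\big|\le\lambda,\qquad \tfrac12\le\alpha_i\le3,\qquad\rho_i\le\sqrt2\lambda .$$
Thus $\rho_i/(\sigma\alpha_i)\le2\sqrt2/\omega\le1$. So $i$ is near, and $\kappa_i\alpha_i\ge e^{-4}/\sqrt2$.

Every near index satisfies $\|z_j/\alpha_j-w\|\le\sigma$. Applying this to $j$ and $i$, and then using (2), yields
$$\|f_j/\alpha_j-f_i/\alpha_i\|\le3\sigma. \tag{4}$$
If $\alpha_j$ were negative, (4) would place a negative multiple of $u_j$ within $9\sigma$ of $v_i$. Since $\|v_i\|\ge1$, normalizing would give $\|u_i+u_j\|\le18\sigma<\delta$. This is impossible because $i$ is good.

Hence the weights $\kappa_j\alpha_j$ of all near indices are positive, and their sum $S$ is at least $e^{-4}/\sqrt2$. The vector
$$\bar r:=\frac1S\sum_{j\text{ near}}\kappa_jr_j$$
is a convex combination of the vectors $r_j/\alpha_j$. By (4), it is within $3\sigma$ of $r_i/\alpha_i$, and in particular $\|\bar r\|\le3$.

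*The estimate.* We have shown that $|\hat A-S|\le2c_1\gamma$ and $\|\hat B-S\bar r\|\le2c_1\gamma$. Therefore
$$\big\|\,\|\hat z_i\|\,\hat B/\hat A-r_i\big\|=O(c_1\gamma),$$
with an absolute implied constant. For small $c_1$, the vector $\eta\|\hat z_i\|\hat B/\hat A$ is within $\gamma\eta$ of $\Pi v_i$. $\square$

### 5.2 Halving the error

Lemma 4 is useful for vectors that are already nearly orthogonal to $U$. We now find enough such subspaces.

**Lemma 5.** *Suppose we know $b_1,\dots,b_\ell\in\mathbb R^d$ with $\|v_i-b_i\|\le\eta$ for all good $i$. Then $O(\ell^2(k+\ell)L^5/\Delta)$ queries suffice to find, with overwhelming probability, vectors $b_i'$ with $\|v_i-b_i'\|\le\eta/2$ for all good $i$.*

*Proof.* Split $[\ell]$ recursively into two nearly equal parts. This gives a binary tree of depth $\lceil\log\ell\rceil$ whose leaves are singletons. For a node $I$, let $V_I=\operatorname{span}\{b_i:i\in I\}$. Define
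$$U_{[\ell]}=V_{[\ell]}^\perp,\qquad U_I=V_{I'}\cap V_I^\perp\quad\text{if $I$ has parent }I' .$$
In the second case, $\dim U_I=\dim V_{I'}-\dim V_I\le|I'\setminus I|$. So each level below the root has total dimension at most $\ell$, and
$$\sum_I\dim U_I\le d+\ell\lceil\log\ell\rceil=O((k+\ell)L). \tag{5}$$
The path from the root to the leaf $\{i\}$ gives an orthogonal decomposition
$$\mathbb R^d=\operatorname{span}(b_i)\oplus\bigoplus_{I\ni i}U_I . \tag{6}$$

If $i\in I$, then $b_i\perp U_I$. For good $i$, the projection of $v_i$ onto $U_I$ therefore has norm at most $\eta$. Apply Lemma 4 to every pair $(I,U_I)$ with $U_I\ne\{0\}$. If $b_i\ne0$, the component of $v_i$ along $b_i$ is known within $\eta$, and probe $i$ finds it within $\gamma\eta$ using $O(L)$ counts.

Let $b_i'$ be the sum of the estimated components. Each estimate lies in the corresponding summand of (6), so for good $i$,
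$$\|v_i-b_i'\|^2\le(\lceil\log\ell\rceil+2)\gamma^2\eta^2=\eta^2/4 .$$

By (5), the number of shared queries is $O(\ell^2(k+\ell)L^{9/2}/\Delta)$. Since $\sum_I|I|=O(\ell L)$, we take $O(\ell L^3)$ counts, which cost $O(\ell^3L^4)$ queries. $\square$

### 5.3 Proof of Theorem 1

Reduce the dimension as in Sec. 4.1, and apply Lemma 3 with $\xi=\epsilon2^{-CL}$ for a large constant $C$. This costs $O(\ell^3L^2(1/\Delta+L+\log(1/\epsilon)))$ queries, which is within the claimed bound.

Start from $b_i=0$ and $\eta=2$. Apply Lemma 5 until $\eta\le c_2\epsilon$, where $c_2$ is a small constant. This takes $O(\log(1/\epsilon))$ applications. Each needs $O(L)$ stages, because its binary searches run in parallel. The total failure probability is $O(1/n)$.

For good $i$, the vector $b_i/\|b_i\|$ is now within $2\eta$ of $u_i=\Phi(a_i\beta^{(i)})$, where $a_i\in[1/1.1,1/0.9]$. Proposition 2 gives a vector within $O(\eta)$ of $a_i\beta^{(i)}$. Keeping its $k$ largest entries in magnitude at most doubles this error. After normalization, we have a $k$-sparse vector within $O(\eta)$ of $\beta^{(i)}$, and this distance is at most $\epsilon$ for small $c_2$. Every $\Delta$-unopposed index is good, so the theorem follows. $\square$

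## 6 Converse bounds

We write $\mathrm{KL}(p\|p')$ for the divergence between Bernoulli distributions. Measured in nats, it satisfies
$$\mathrm{KL}(p\|p')\le\frac{(p-p')^2}{p'(1-p')}. \tag{7}$$
In this section, $N(x)$ counts the vectors of $\mathcal B$ that answer $+1$ to $x\in\mathbb R^n$.

### 6.1 Information in the responses

**Lemma 6.** *Let $\ell\ge5$, and let $\beta^{(1)},\dots,\beta^{(\ell)}$ be independent random vectors with finite ranges. The responses to any deterministic adaptive algorithm satisfy*
$$I(\beta^{(1)},\dots,\beta^{(\ell)};\,y_1,\dots,y_q)=O\!\left(\frac{q\log\ell}{\ell}\right).$$

The proof is in Sec. A.3.

### 6.2 Proof of Theorem 2

For each bound, we choose the family uniformly from a finite set in which a correct output identifies it. We fix the coins of the algorithm so that its average success probability is at least $2/3$. If the family has entropy $E$, then by Fano's inequality the responses carry at least $\frac23E-1$ bits of information about it.

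*The first bound.* By comparing volumes, the non-negative part of the unit ball in $\mathbb R^{k-1}$ contains at least $(6\epsilon)^{-(k-1)}$ points at mutual distance at least $3\epsilon$. Append a non-negative coordinate to make them unit vectors. Give each $\beta^{(i)}$ its own block of $k$ coordinates, and choose it independently and uniformly from this set.

Vectors on different blocks are at distance $\sqrt2$, so a correct output identifies the family. We have $E\ge\ell(k-1)\log\frac1{6\epsilon}$, and Lemma 6 gives the bound.

*The second bound.* Work in the plane spanned by the first two basis vectors $e_1,e_2$. On the quarter circle between them, place $\lfloor\ell/2\rfloor$ arcs of length $1/\ell$, separated from each other and from the endpoints by at least $1/\ell$. On each arc, choose one hidden vector independently and uniformly from $\Omega(1/(\ell\epsilon))$ points at mutual distance at least $3\epsilon$. Divide the remaining vectors evenly between $e_1$ and $e_2$, so that each occurs at least $\ell/7$ times. Then $E=\Omega(\ell\log\frac1{\ell\epsilon})$.

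On the quarter circle, a linear functional either vanishes identically or has at most one zero. If the sign of a query is constant on each arc, its response carries no information. Otherwise the sign changes on exactly one arc, and $e_1,e_2$ answer differently. In that case $N(x)/\ell$ takes at most two values, determined by $x$, which differ by $1/\ell$ and lie in $[1/7,6/7]$.

By (7), each response carries $O(1/\ell^2)$ bits given the earlier ones. Hence $q=\Omega(\ell^2E)$. $\square$

### 6.3 Proof of Theorem 3

We again work in the plane and describe unit vectors by their angles. Distribute $\ell-2$ vectors evenly among the angles $0$, $2\pi/3$ and $4\pi/3$, so that each angle occurs at least $\ell/7$ times. For each $\theta_j=0.3+3\Delta j$ in $[0.3,0.7]$, let $\mathcal B_j$ consist of these vectors and two more, at angles $\theta_j$ and $\theta_j+\pi+2\Delta$. The sum of the last two has norm $2\sin\Delta\ge\Delta$, and every other sum has norm at least $2\sin0.15$. So $\mathcal B_j$ is $\Delta$-unopposed.

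A query orthogonal to the plane always receives $+1$ and may be ignored. For any other query, the fixed vectors ensure that $N(x)/\ell\in[1/7,6/7]$. Let $\mathbb P_j$ be the law of the coins and responses under $\mathcal B_j$. Let $\mathbb P_*$ be their law under an oracle in which exactly one of the last two vectors always answers $+1$.

The two oracles differ on $x$ only if $\langle x,\cdot\rangle$ has a zero on the arc $[\theta_j,\theta_j+2\Delta]$. For a given $x$, this happens for at most one $j$, and then the two response probabilities differ by at most $1/\ell$. The chain rule and (7) give
$$\sum_j\mathrm{KL}(\mathbb P_*\|\mathbb P_j)=O(q/\ell^2).$$

Each of the intervals $[0.3,0.4]$ and $[0.6,0.7]$ contains $\Omega(1/\Delta)$ of the angles $\theta_j$. Suppose that $q$ is at most a sufficiently small multiple of $\ell^2/\Delta$. By Pinsker's inequality, each interval contains an angle whose law is at total variation distance less than $1/6$ from $\mathbb P_*$. No output is correct for both corresponding families. Their success probabilities therefore sum to less than $4/3$, a contradiction. $\square$

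## 7 Conclusion

We determined the adaptive query complexity of approximate recovery, up to logarithmic factors, for constant $\Delta$ and in the range of Theorem 2. Three questions remain open. The first is the joint dependence on $\Delta$, $k$ and $\ell$: the factor $1/\Delta$ multiplies our upper bound, but enters the lower bounds only through the separate term $\ell^2/\Delta$. The second is the complexity when $\ell$ is much larger than both $k$ and $1/\epsilon$. The third is whether the same number of queries suffices under the adversarial noise considered in [13].

## A Supplementary Material

### A.1 Proof of Lemma 1

Put $W_j=(\langle g,u_j\rangle,\langle h,u_j\rangle)=R_j(-\sin\theta_j,\cos\theta_j)$. This is a standard Gaussian vector in the plane.

(a) We have $\Pr\{\|g\|>\Lambda\}\le d/\Lambda^2$, the same bound for $h$, and $\Pr\{R_j<1/\Lambda\}\le1/\Lambda^2$.

For independent $u_i,u_j$, the least norm of the projection of $x(\theta)$ onto their span is the least singular value of a standard Gaussian $2\times2$ matrix. This value is at least $1/\sqrt2$ times the smaller of the two distances from one row to the span of the other. Each distance is the absolute value of a standard Gaussian. So the singular value is below $1/\Lambda$ with probability $O(1/\Lambda)$. A union bound over the pairs finishes the proof.

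(b) Write $W_j=\varrho W_i+\sqrt{1-\varrho^2}\,W'$, where $\varrho=\langle u_i,u_j\rangle$ and $W'$ is an independent standard Gaussian vector. The event in question says that $W_j$ lies in the convex cone of half-angle $s$ around $-W_i$.

If $\varrho=1$, this has probability zero. If $0\le\varrho<1$, it forces $W'$ into the same cone, which has probability $s/\pi$.

If $\varrho<0$, then $1-\varrho^2\ge1+\varrho\ge\delta^2/2$. Let $X$ and $Z$ be the components of $W_j$ parallel and perpendicular to $W_i$. Then $Z\sim\mathcal N(0,1-\varrho^2)$ is independent of $X$, and $\mathbf E|X|\le\sqrt2$. The event implies $|Z|\le|X|\tan s$, which has probability $O(s/\delta)$. $\square$

### A.2 The moments in Lemma 4

Condition on $J=j$ and on $s$. Then $y=\operatorname{sign}(\alpha_js+Z)$, where
$$Z=\langle g,z_j-\alpha_jw\rangle+\lambda\langle h,r_j\rangle\sim\mathcal N(0,\rho_j^2),$$
and the pair $(Z,h)$ is independent of $s$.

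Suppose $\rho_j>0$, and let $\varphi_j$ be the density of $Z$. We have $\mathbf E[h\mid Z]=\lambda r_jZ/\rho_j^2$ and $\mathbf E[Z\operatorname{sign}(t+Z)]=2\rho_j^2\varphi_j(t)$. Hence
$$\mathbf E[yh\mid s,J=j]=2\lambda r_j\varphi_j(\alpha_js),\qquad\frac{d}{ds}\mathbf E[y\mid s,J=j]=2\alpha_j\varphi_j(\alpha_js).$$
With $Q=\sigma^{-2}+\alpha_j^2\rho_j^{-2}$, the Fourier transform of a Gaussian gives
$$\int\psi(s)\varphi_j(\alpha_js)\,ds=\frac1{\rho_j\sqrt{2\pi}}\int\cos(s/\lambda)e^{-Qs^2/2}\,ds=\frac{e^{-1/(2\lambda^2Q)}}{\rho_j\sqrt Q}=\kappa_j .$$
The factor $1/\varphi(s)$ in $A$ and $B$ cancels the density of $s$. Thus $\mathbf E[B\mid J=j]=\ell\kappa_jr_j$, and integration by parts gives $\mathbf E[A\mid J=j]=\ell\kappa_j\alpha_j$.

If $\rho_j=0$, then $r_j=0$, $\kappa_j=1/|\alpha_j|$ and $y=\operatorname{sign}(\alpha_js)$. Both formulas then follow directly, using $\psi(0)=1$. Averaging over $j$ proves (3).

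For the second moments, $\sigma\le1$ gives $1/\varphi(s)\le\sqrt{2\pi}\,e^{s^2/(2\sigma^2)}$. Also,
$$\psi(s)^2\le e^{-s^2/\sigma^2},\qquad\psi'(s)^2\le2(\lambda^{-2}+s^2\sigma^{-4})e^{-s^2/\sigma^2}.$$
So $\int\psi^2/\varphi=O(\sigma)$ and $\int\psi'^2/\varphi=O(\sigma/\lambda^2)$. Since $y^2=1$ and $h$ is independent of $s$, the second moments of $A$ and of each coordinate of $B$ are $O(\ell^2\sigma/\lambda^2)=O(\ell^2\omega^2/\sigma)$. $\square$

### A.3 Proof of Lemma 6

Let $\beta^{(-i)}$ denote all vectors except the $i$-th, and let $Y=(y_1,\dots,y_q)$. By independence,
$$I(\beta^{(i)};Y\mid\beta^{(1)},\dots,\beta^{(i-1)})\le I(\beta^{(i)};Y\mid\beta^{(-i)}).$$
Applying the chain rule twice, the total information is at most
$$\sum_{t=1}^q\sum_{i=1}^\ell I(\beta^{(i)};y_t\mid\beta^{(-i)},y_1,\dots,y_{t-1}). \tag{8}$$

Fix $t$. Let $N$ be the count at the $t$-th query, and let $N_i$ be the count with the $i$-th vector omitted. Define
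$$p(M):=\frac1\ell\left(M+\frac{M+1}{\ell+1}\right),\qquad0\le M\le\ell-1 .$$
The conditioning in (8) determines $N_i$. Mutual information is at most the expected divergence from any reference law determined by the conditioning. So the $i$-th term is at most $\mathbf E\,\mathrm{KL}(N/\ell\,\|\,p(N_i))$. It suffices to show, for each value of $N$, that
$$N\cdot\mathrm{KL}\big(N/\ell\,\|\,p(N-1)\big)+(\ell-N)\cdot\mathrm{KL}\big(N/\ell\,\|\,p(N)\big)=O(\log\ell/\ell),$$
where a term with zero coefficient is omitted.

Since $p(\ell-1-M)=1-p(M)$, we may assume $N\le\ell/2$. Both reference probabilities are then at most $3/4$.

For the second term, note that $0\le p(N)-N/\ell\le(N+1)/\ell^2$. If $N=0$, (7) bounds the term by $4\ell p(0)\le4/\ell$. If $N\ge1$, it bounds the term by $4(N+1)^2/(N\ell^2)=O(1/\ell)$.

For the first term, if $N\ge2$, then $(N-1)/\ell\le p(N-1)\le N/\ell$, and (7) gives the bound $4N/(\ell(N-1))\le8/\ell$. If $N=1$, the term is at most $\frac1\ell\ln\frac{1}{\ell p(0)}=\frac{\ln(\ell+1)}{\ell}$. Summing over $t$ proves the lemma. $\square$
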